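\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\title{Stabilizer codes cannot move the learning threshold of a quantum memory with Markovian Pauli noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Bell pairs kept in a noisy memory give an exponential advantage in finding a hidden Pauli operator when the Pauli eigenvalues of the noise satisfy $\lambda_X^2+\lambda_Y^2+\lambda_Z^2>1$. It has been conjectured that the R\'enyi-2 coherent information, which bounds this advantage, is additive over stabilizer codes, so that no such code can improve the threshold. We prove the conjecture for codes of every length under independent Markovian Pauli noise, which includes depolarization, dephasing and twirled relaxation. For any other Pauli noise we prove it with an explicit correction, and with no correction when the sum is at most $3/4$. The proof compares a noisy memory with one whose qubits are each either stored perfectly or measured at once. Under Markovian noise with the sum at most one, it follows that adaptive protocols with stabilizer probes, and no quantum data kept between uses, gain at most a factor $O(n)$ in detecting an operator from any prescribed set of $n$-qubit Pauli strings. The R\'enyi order cannot be lowered: at every order strictly between one and two, a two-qubit code violates additivity for some Markovian noise.
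\end{abstract}

\section*{Introduction}

A learner who keeps one half of an entangled probe in a quantum memory can characterize a Pauli channel with exponentially fewer experiments than a learner who cannot~\cite{czsj,cchl}. Noise limits such advantages~\cite{cgk}, and error correction is the obvious remedy. In quantum communication, a well-chosen code tolerates more noise than a calculation for one qubit suggests, because the coherent information is superadditive even for repetition codes~\cite{dss,ss}. It is natural to ask whether codes help a learner in the same way.

Chen \emph{et al.}~\cite{source} studied this question for a channel that hides one Pauli operator. They bounded the advantage by a quantity $K$, the exponential of a R\'enyi-2 coherent information. For $m$ Bell pairs it equals $\kappa^m$, with
\[
\kappa=\tfrac12\bigl(1+\lambda_X^2+\lambda_Y^2+\lambda_Z^2\bigr),
\]
and they conjectured $K\le\max\{1,\kappa\}^m$ for every probe. The revised version of their preprint~\cite{revised} reports a non-stabilizer counterexample due to T.~Newton and restates the conjecture for stabilizer codes. It proves this form for the five-qubit code and, under independent bit and phase flips, for CSS codes with at most two generators of each type. It also proves the analogous statement for all stabilizer codes when the only noise is announced loss. General codes under depolarizing noise, and general CSS codes under independent flips, were left open.

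Here we prove the stabilizer conjecture for all Markovian Pauli noise, which settles both cases. For the remaining Pauli channels we prove the bound with $\kappa$ increased by at most $1/8$; we do not know whether this increase is ever needed. Both results follow from an inequality that holds for each logical operator separately, and therefore for any prior on the hidden operator. We also show that additivity fails at every R\'enyi order between one and two.

Our method extends information percolation, in which noisy observations are replaced, one at a time, by observations that are either perfect or absent~\cite{ab,pw}. The underlying comparison is the less-noisy order in its $\chi^2$ form~\cite{mp}. We establish it by transferring estimators between channels while controlling their first two moments, an idea used for quantum channels by Zhu and Wang~\cite{zw,hirche}. Comparisons with random subgroups have recently been applied to the von Neumann coherent information of stabilizer codes~\cite{css}, and a different R\'enyi coherent information, a difference of two entropies, is studied in ref.~\cite{vcl}. The ingredient that gives the sharp constant here is an exact identity for the moments of a single-qubit Pauli channel.

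\section*{Results}

\subsection*{Coded memories and their signal}

We use the model of ref.~\cite{source}. The unknown channel on $n$ qubits is
\[
\Lambda_{(P,s)}(\rho)=2^{-n}\bigl(I+s\,\tr(P\rho)P\bigr),
\]
where $P\ne I$ is a Pauli string and $s=\pm1$. A round starts from a joint state of the system and $m$ memory qubits. The channel acts on the system, and memory qubit $j$ suffers an independent Pauli error with eigenvalues $\boldsymbol\lambda_j$. The round ends with an arbitrary joint measurement. Later rounds may depend on earlier outcomes, but only classical data pass between rounds.

We allow any stabilizer state as the probe. Its memory marginal is maximally mixed on an $[[m,k]]$ stabilizer code, with $0\le k\le m$. Let $\PP=\{I,X,Y,Z\}$ be the Pauli group without phases, $S\subseteq\PP^m$ the stabilizer group of the code, and $S^\perp$ the group of strings that commute with $S$. Put $\chi_g(E)=1$ if $g$ and $E$ commute and $\chi_g(E)=-1$ otherwise. If the memory error $E$ has syndrome $e$ with probability $q_e$, the signal carried by a string $g$ is
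\begin{equation}\label{eq:G}
G(g)=\sum_e q_e\,b_e^2,\qquad b_e=\E[\chi_g(E)\mid e].
\end{equation}
It depends only on the coset $gS$. Writing $L$ for the logical class of the error, the quantity of ref.~\cite{source} is
\begin{equation}\label{eq:K}
K=2^k\sum_e q_e\sum_L\Pr[L\mid e]^2=2^{-k}\sum_{g\in S^\perp/S}G(g),
\end{equation}
where the second equality is Parseval's identity.

We call a Pauli channel \emph{Markovian} if its eigenvalues are non-negative and
\begin{equation}\label{eq:markov}
\lambda_X\ge\lambda_Y\lambda_Z,\qquad \lambda_Y\ge\lambda_X\lambda_Z,\qquad \lambda_Z\ge\lambda_X\lambda_Y .
\end{equation}
These conditions hold whenever $X$, $Y$ and $Z$ errors arrive as independent Poisson processes. Among channels with non-negative eigenvalues, they cover depolarizing noise $(\eta,\eta,\eta)$, dephasing $(a,a,1)$, independent bit and phase flips $(a,ab,b)$, and biased noise $(t,t,\lambda_Z)$ with $\lambda_Z\ge t^2$. The last family contains Pauli-twirled relaxation for all coherence times $T_2\le2T_1$.

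For an arbitrary Pauli channel, let $l_1\ge l_2\ge l_3$ be the absolute values of its eigenvalues and define
\begin{equation}\label{eq:kstar}
\kappa^*=\kappa+\tfrac12(l_1+l_2+l_3)\max\{0,\,l_1l_2-l_3\}.
\end{equation}
For Markovian noise $\kappa^*=\kappa$, and always $\kappa^*\le\kappa+1/8$ (Methods).

\subsection*{A bound for every stabilizer code}

\begin{theorem}\label{th:K}
For every stabilizer code on $m$ qubits with independent Pauli noise,
\begin{equation}\label{eq:B}
K\le B:=\prod_{j=1}^m\max\{1,\kappa_j^*\}.
\end{equation}
If the noise on every qubit is Markovian, the maximum of $K$ over stabilizer codes is exactly $\prod_j\max\{1,\kappa_j\}$.
\end{theorem}

\emph{Markovian noise.} The maximum is reached without coding: one stores half of a Bell pair in each qubit with $\kappa_j>1$ and leaves the others in $|0\rangle$. Under depolarizing noise, the $[[32,20,4]]$ code of ref.~\cite{source} has a growing advantage down to $\eta=0.580$. By Theorem~\ref{th:K}, no stabilizer code of any length has one at or below $\eta=1/\sqrt3\approx0.577$.

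\emph{Other Pauli noise.} The conjectured bound also holds whenever $\kappa^*\le1$. This includes every Pauli channel with $\lambda_X^2+\lambda_Y^2+\lambda_Z^2\le3/4$.

\emph{Announced noise.} Suppose that each qubit's channel is drawn independently from a distribution of Markovian channels, and is announced when the memory is read. Theorems~\ref{th:K}--\ref{th:uses} then hold with $\kappa_j^*$ and $\kappa_j$ replaced by the mean of $\kappa_j$. A lost qubit is the case $\boldsymbol\lambda=0$. With loss probability $\varepsilon$ on top of Markovian noise, every stabilizer code therefore has $K\le1$ when $(1-\varepsilon)\sum_\ell\lambda_\ell^2\le1$. Pure loss gives back the value $\varepsilon=2/3$ of ref.~\cite{revised}.

\subsection*{Comparison with a random measurement}

Consider an ideal device that either stores a memory qubit perfectly or measures it immediately in a Pauli basis $\ell$. The operators available from qubit $j$ form a subgroup $V_j$, equal to $\PP$ in the first case and to $\{I,\ell\}$ in the second. A logical operator can be read if one of its representatives lies in $V=V_1\times\dots\times V_m$.

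\begin{theorem}\label{th:compare}
For independent Pauli noise on $m$ qubits there are independent random non-trivial subgroups $V_j\subseteq\PP$ with the following properties. The law of $V_j$ depends only on the noise of qubit $j$, and $\Pr[V_j=\PP]\le\max\{0,\kappa_j^*-1\}$. For every subgroup $S\subseteq\PP^m$ and every string $g$,
\begin{equation}\label{eq:compare}
G(g)\le\Pr[\,gS\cap V\ne\emptyset\,].
\end{equation}
\end{theorem}

For Markovian noise with $\sum_\ell\lambda_\ell^2=1$, the device stores nothing and measures basis $\ell$ with probability $\lambda_\ell^2$. This single rule, which does not depend on the code, matches or exceeds the signal of the noisy memory for all logical operators simultaneously.

\subsection*{Number of channel uses}

The detection bound of ref.~\cite{source} states that a protocol whose probes have $K\le B$ needs at least
\[
0.45\,\frac{4^n-1}{2^nB-1}-2
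\]
uses to identify $P$ with probability $0.9$, when $P$ and $s$ are uniform. Theorem~\ref{th:K} makes this unconditional for stabilizer probes. For $\kappa\ge1$, a protocol with $n$ Bell pairs and a random Clifford operation needs $O(n2^n/\kappa^n)$ uses~\cite{revised}. With $m=n$ and identical Markovian noise, that protocol is thus optimal among stabilizer probes up to a factor $O(n)$.

Theorem~\ref{th:compare} also covers prior knowledge about $P$, which a bound on $K$ alone does not. Let $\mathcal Q$ be a non-empty set of non-identity strings. A protocol \emph{detects} $\mathcal Q$ if it distinguishes the completely depolarizing channel from the channels $\Lambda_{(P,s)}$ with $P\in\mathcal Q$, answering correctly with probability at least $0.9$ for each of them. Let $c(\mathcal Q)$ be the smallest $c$ such that some random set of commuting strings contains each $P\in\mathcal Q$ with probability at least $1/c$. This is the fractional chromatic number familiar from shadow tomography~\cite{kgkb}.

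\begin{theorem}\label{th:uses}
Under independent Pauli memory noise, every adaptive protocol with stabilizer probes that detects $\mathcal Q$ needs at least $0.4\,c(\mathcal Q)/B$ uses. A protocol without memory detects $\mathcal Q$ with $O(n\,c(\mathcal Q))$ uses.
\end{theorem}

For Markovian noise with $\sum_\ell\lambda_\ell^2\le1$ on each qubit, we have $B=1$. The advantage is then $O(n)$ for every $\mathcal Q$, however large the memory is.

\subsection*{The R\'enyi order cannot be lowered}

At order $\alpha>1$ the counterparts of $K$ and $\kappa$ are
\[
K_\alpha=2^{k(\alpha-1)}\sum_eq_e\sum_L\Pr[L\mid e]^\alpha,\qquad
\kappa_\alpha=2^{\alpha-1}\sum_{\sigma\in\PP}p_\sigma^\alpha,
\]
where $p_\sigma$ are the error probabilities of one qubit.

\begin{theorem}\label{th:alpha}
For every $1<\alpha<2$ there is a Markovian Pauli channel with $\kappa_\alpha<1$ for which the $[[2,1]]$ code with stabilizer $XX$ has $K_\alpha>1$.
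\end{theorem}

Thus two is the smallest order $\alpha>1$ at which $K_\alpha\le\max\{1,\kappa_\alpha\}^m$ holds for all stabilizer codes and all Markovian Pauli noise.

\section*{Discussion}

Under Markovian Pauli noise, $\lambda_X^2+\lambda_Y^2+\lambda_Z^2=1$ is the exact threshold for finding a hidden Pauli operator with stabilizer probes. The constant has a direct explanation. A noisy qubit is no more informative than one that reveals each letter $\ell$ with probability $\lambda_\ell^2$. Any one representative of a logical operator needs at most one letter from each qubit, so the three events of revealing a letter are most useful when they do not overlap. They can be made disjoint precisely when their probabilities sum to at most one, and a qubit that reveals at most one letter can be measured in advance.

The exact conjecture remains open for non-Markovian channels with $\kappa^*>1$. Our moment identity still holds for them, but one of its weights is negative, and the correction in equation~\eqref{eq:kstar} is the price of removing that weight. The restriction to stabilizer probes cannot simply be dropped, since other probes keep an exponential advantage at every loss probability below one~\cite{revised}. Protocols that carry quantum data between uses are outside our model.

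\section*{Methods}

\subsection*{One memory qubit}

The group $\PP$ has five subgroups. We label the trivial one by $I$, the subgroup $\{I,\ell\}$ by $\ell\in\{X,Y,Z\}$, and the whole group by $\PP$. For $x\in\PP$ write $x_\ell=\chi_\ell(x)$. The product of any two of these three signs is the third.

Let $f\in\mathbb R$ and $x\in\PP$ be jointly distributed and finitely valued. Let $y=xE$, where $E$ is an independent error, so that $\E[y_\ell\mid x]=\lambda_\ell x_\ell$. Write $f_V$ for the conditional expectation of $f$ given the signs $\chi_h(x)$ with $h\in V$, and $\|f\|^2=\E f^2$.

\begin{lemma}\label{lem:one}
For every Pauli channel there is a probability distribution $w'$ on the five subgroups such that, for all $(f,x)$,
\begin{equation}\label{eq:one}
\bigl\|\E[f\mid y]\bigr\|^2\le\sum_Vw'_V\|f_V\|^2 .
\end{equation}
The number $\bar\kappa=\frac12\sum_Vw'_V|V|$ is at most $\max\{1,\kappa^*\}$, and equals $\kappa$ for Markovian noise.
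\end{lemma}

\begin{proof}
\emph{Signs and ordering.} Multiplying $y$ by a fixed non-identity Pauli operator reverses two eigenvalues and leaves $\E[f\mid y]$ unchanged. Put $\theta=\lambda_X\lambda_Y\lambda_Z$.

If $\theta<0$, we can make all three eigenvalues negative, and $p_I\ge0$ gives $\sum_\ell|\lambda_\ell|\le1$. Then $y$ can be generated as follows. With probability $|\lambda_\ell|$, read $x_\ell$ and choose $y$ uniformly subject to $y_\ell=-x_\ell$. With the remaining probability choose $y$ uniformly. Jensen's inequality gives~\eqref{eq:one} with $w'_\ell=|\lambda_\ell|$ and $w'_\PP=0$, so $\bar\kappa\le1$.

If $\theta\ge0$, we can make the eigenvalues non-negative and relabel them in decreasing order. It suffices to treat
\[
1>\lambda_X\ge\lambda_Y\ge\lambda_Z>0 .
\]
Indeed, the left side of~\eqref{eq:one} and the weights constructed below are continuous in $\boldsymbol\lambda$, and a small admixture of the channel $(\frac12,\frac12,\frac12)$ produces these inequalities. Set $\delta=\lambda_X\lambda_Y-\lambda_Z$. The channel is Markovian exactly when $\delta\le0$.

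\emph{The moment identity.} Define real weights, which sum to one, by
\begin{equation}\label{eq:w}
w_\PP=\theta,\qquad w_\ell=\lambda_\ell^2-\theta,\qquad w_I=1-\sum_\ell\lambda_\ell^2+2\theta .
\end{equation}
Every real function $u$ of $y$ has an expansion of the following form, from which we define five functions of $x$:
\[
u(y)=c_0+\sum_\ell\lambda_\ell c_\ell\,y_\ell,\qquad
u_V(x)=c_0+\sum_{\ell\in V\setminus\{I\}}c_\ell\,x_\ell .
\]
For every $x$,
\begin{equation}\label{eq:moments}
\E[u\mid x]=\sum_Vw_V\,u_V(x),\qquad \E[u^2\mid x]=\sum_Vw_V\,u_V(x)^2 .
\end{equation}
To check this, note that the subgroups containing $\ell$ have total weight $\lambda_\ell^2$, and those containing two given letters have total weight $\theta$. Both sides of the first identity equal $c_0+\sum_\ell\lambda_\ell^2c_\ell x_\ell$. Both sides of the second equal
\[
c_0^2+\sum_\ell\lambda_\ell^2\bigl(c_\ell^2+2c_0c_\ell x_\ell\bigr)
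+2\theta\bigl(c_Xc_Yx_Z+c_Xc_Zx_Y+c_Yc_Zx_X\bigr).
\]

Now take $u=\E[f\mid y]$ and put $d_V=u_V-f_V$. Since $f$ and $y$ are independent given $x$, equation~\eqref{eq:moments} yields
\begin{equation}\label{eq:exact}
\|u\|^2=\E[2fu-u^2]=\sum_Vw_V\,\E[2fu_V-u_V^2]
=\sum_Vw_V\|f_V\|^2-\sum_Vw_V\|d_V\|^2 .
\end{equation}

\emph{Markovian noise.} The weights $w_\PP$, $w_X$ and $w_Y$ are positive. The weight $w_I$ is the determinant of the Gram matrix $\E[\chi_\ell(E)\chi_{\ell'}(E)]$, so it is non-negative. Finally $w_Z=-\delta\lambda_Z$. If $\delta\le0$, all weights are non-negative and~\eqref{eq:exact} proves the lemma with $w'=w$. Here $\bar\kappa=\frac12(1+\sum_\ell\lambda_\ell^2)=\kappa$.

\emph{Non-Markovian noise.} Suppose $\delta>0$. The condition $p_Z\ge0$ is equivalent to
\begin{equation}\label{eq:cp}
\delta\le(1-\lambda_X)(1-\lambda_Y).
\end{equation}
Let $\sigma(\cdot)$ denote the standard deviation, so that $\|d_V\|^2=(\E d_V)^2+\sigma(d_V)^2$. The means are
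\[
\E d_V=(c_0-\E f)+\sum_{\ell\in V\setminus\{I\}}c_\ell\,\E x_\ell .
\]
They have the form $\tilde u_V(I)$ for another function $\tilde u$. The second identity in~\eqref{eq:moments}, at $x=I$, therefore gives
\begin{equation}\label{eq:means}
\sum_Vw_V(\E d_V)^2\ge0 .
\end{equation}

To treat the variances, put $r_\ell=\sigma(\E[x_\ell\mid x_Z])/\sigma(x_\ell)$ for $\ell=X,Y$, with $0/0=0$. We claim that
\begin{equation}\label{eq:r}
r_X^2+r_Y^2\le1 .
\end{equation}
This is clear if $x_Z$ is constant. Otherwise let $t=\Pr[x_Z=1]$ and $\nu_\pm=\E[x_X\mid x_Z=\pm1]$, and define
\[
A_\pm=t(1-t)(\nu_+\pm\nu_-)^2,\qquad C=t(1-\nu_+^2)+(1-t)(1-\nu_-^2).
\]
Because $x_Y=x_Xx_Z$, we have $r_X^2=A_-/(A_-+C)$ and $r_Y^2=A_+/(A_++C)$. Their sum is at most one if $A_+A_-\le C^2$. This holds since $\sqrt{A_+A_-}=t(1-t)|\nu_+^2-\nu_-^2|\le C$.

Next, $u_Z=u_\PP-u_X-u_Y+2c_0$ and $f_Z=\E[f_\PP\mid x_Z]$. Hence
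\[
d_Z=\E[\,d_\PP-u_X-u_Y\mid x_Z]+2c_0 .
\]
Each $u_\ell=d_\ell+f_\ell$ is an affine function of $x_\ell$, so
\[
\sigma(d_Z)\le\sigma(d_\PP)+r_X\bigl(\sigma(d_X)+\sigma(f_X)\bigr)+r_Y\bigl(\sigma(d_Y)+\sigma(f_Y)\bigr).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sigma(d_Z)^2\le H\Bigl[\sum_{V=\PP,X,Y}w_V\sigma(d_V)^2+\delta\lambda_Y\sigma(f_X)^2+\delta\lambda_X\sigma(f_Y)^2\Bigr],
\end{equation}
where
\[
H=\frac1\theta+r_X^2\Bigl(\frac1{w_X}+\frac1{\delta\lambda_Y}\Bigr)+r_Y^2\Bigl(\frac1{w_Y}+\frac1{\delta\lambda_X}\Bigr).
\]
Both parentheses are at most $1/(\delta\lambda_X\lambda_Y)$. For the first, substitute $w_X=\lambda_X^2(1-\lambda_Y^2)+\delta\lambda_X\lambda_Y$. The claim becomes $\delta\lambda_Y\le(1-\lambda_X)(1-\lambda_Y^2)$, which follows from~\eqref{eq:cp}. The second is symmetric. With~\eqref{eq:r} we obtain
\[
H\le\frac1\theta+\frac1{\delta\lambda_X\lambda_Y}=\frac1{\delta\lambda_Z}=\frac1{|w_Z|}.
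\]
Since $d_I$ is constant, equations~\eqref{eq:exact}, \eqref{eq:means} and~\eqref{eq:cs} now give
\[
\|u\|^2\le\sum_Vw_V\|f_V\|^2+\delta\lambda_Y\sigma(f_X)^2+\delta\lambda_X\sigma(f_Y)^2+\delta\lambda_Z\sigma(f_Z)^2 ,
\]
where we have added the last, non-negative term. Using $\sigma(f_\ell)^2=\|f_\ell\|^2-\|f_I\|^2$, this is~\eqref{eq:one} with
\begin{gather*}
w'_\PP=\theta,\qquad w'_X=w_X+\delta\lambda_Y,\qquad w'_Y=w_Y+\delta\lambda_X,\\
w'_Z=0,\qquad w'_I=w_I-\delta\sum_\ell\lambda_\ell .
\end{gather*}
The last weight is non-negative because, by~\eqref{eq:cp},
\[
w_I=(1-\lambda_X^2)(1-\lambda_Y^2)-\delta^2\ge\delta\bigl[(1+\lambda_X)(1+\lambda_Y)-\delta\bigr]=\delta\Bigl(1+\sum_\ell\lambda_\ell\Bigr).
\]
Finally $\bar\kappa=\kappa+\frac12\delta\sum_\ell\lambda_\ell=\kappa^*$.
\end{proof}

\emph{Size of the correction.} Put $t=l_1+l_2$. By the discussion of signs and $p_Z\ge0$, every Pauli channel has $l_3\ge\max\{0,t-1\}$. When the correction is non-zero,
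\[
2(\kappa^*-\kappa)\le(t+l_3)(t^2/4-l_3),
\]
and the right side decreases with $l_3\ge0$. For $t\le1$ it is at most $t^3/4\le1/4$. For $t\ge1$ it is at most $(2t-1)(2-t)^2/4\le1/4$, since the three factors in the numerator have mean one. Thus $\kappa^*\le\kappa+1/8$.

\subsection*{From one qubit to a code}

We prove Theorem~\ref{th:compare}. Draw $x$ uniformly from $S^\perp$, and set $y=xE$ and $f=\chi_g(x)$. The string $y$ determines the syndrome of $E$, and given that syndrome it is independent of $E$. Hence $\E[f\mid y]=\chi_g(y)b_e$ and
\[
G(g)=\bigl\|\E[f\mid y]\bigr\|^2 .
\]

\emph{Replacing the observations.} For $j=1,\dots,m$ in turn, replace the observation of the $j$th letter of $y$ by the following one. Draw $V_j$ independently from the distribution in Lemma~\ref{lem:one}, and reveal it together with the signs $\chi_h$, $h\in V_j$, of the $j$th letter of $x$. Conditional on the current observations at all other sites, the error at site $j$ is still independent of $(f,x)$. Lemma~\ref{lem:one} applies to each conditional law, so no replacement decreases the mean square of the conditional expectation of $f$.

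After all replacements, $x$ is conditionally uniform on a coset of $(SV)^\perp$. The character $\chi_g$ is constant on this coset if $g\in SV$ and has mean zero otherwise. This proves~\eqref{eq:compare} for subgroups $V_j$ with the laws $w'$.

\emph{Separating the letters.} Fix all subgroups except $V_j$. Let $D\subseteq\PP$ consist of the $j$th letters of those strings in $gS$ whose other letters lie in the fixed subgroups. The indicator of the event in~\eqref{eq:compare} is $F(V_j)=\mathbf 1[D\cap V_j\ne\emptyset]$. It satisfies
\begin{equation}\label{eq:union}
F(\PP)+2F(I)\le F(X)+F(Y)+F(Z),\qquad F(I)\le F(Z).
\end{equation}
For the first inequality, both sides equal three if $I\in D$. Otherwise they equal $\mathbf 1[D\ne\emptyset]$ and $|D|$. The second is immediate.

Let $t=\min\{w'_\PP,w'_I/2\}$. Remove weight $t$ from $\PP$ and $2t$ from $I$, and add $t$ to each of $X$, $Y$ and $Z$. Then move any weight left on $I$ to $Z$. By~\eqref{eq:union}, these changes do not decrease the probability in~\eqref{eq:compare}, whatever the laws at the other sites. Since $\bar\kappa=1+w'_\PP-w'_I/2$, the weight left on $\PP$ is $\max\{0,\bar\kappa-1\}$. Doing this at every site proves Theorem~\ref{th:compare}. \qed

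\emph{Announced noise.} Include the announcements in $e$, and apply Lemma~\ref{lem:one} conditionally on them. The law of $V_j$ is then the average of the laws~\eqref{eq:w}, and $\bar\kappa$ is the mean of $\kappa_j$. We separate the letters in this averaged law. The remaining arguments are unchanged.

\subsection*{Counting logical operators}

We prove Theorem~\ref{th:K}. Let $a$ be the number of sites with $V_j=\PP$. By independence, $\E\,2^a\le B$.

The number of logical classes that meet $V$ is $|(S^\perp\cap V)S|/|S|$. Replace each factor $\PP$ of $V$ by $\{I,Z\}$. This gives a subgroup $V'$ of index $2^a$ whose strings commute. The strings of $(S^\perp\cap V')S$ then commute as well, so there are at most $2^m$ of them. This group has index at most $2^a$ in $(S^\perp\cap V)S$. As $|S|=2^{m-k}$, at most $2^{k+a}$ logical classes meet $V$. Equations~\eqref{eq:K} and~\eqref{eq:compare} give
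\[
K\le2^{-k}\,\E\,2^{k+a}\le B .
\]

The quantity $K$ is multiplicative over products of codes. It equals $\kappa_j$ for an unencoded qubit and one for a qubit fixed to $|0\rangle$. For Markovian noise the bound is therefore attained. \qed

\subsection*{Detection bound}

We prove Theorem~\ref{th:uses}. A mixed stabilizer probe is a mixture of pure ones, and telling the learner which one was prepared can only help. So let $\psi$ be pure, with stabilizer group $\mathcal T$ up to signs. Its memory marginal is $W=\Pi/2^k$, where $\Pi$ projects onto a code with $S=\{h:I\otimes h\in\mathcal T\}$.

\emph{Signal of one round.} With $\mathcal N$ the noise on the whole memory, the output is $\omega_0+sD_P$, where
\[
\omega_0=2^{-n}I\otimes\mathcal N(W),\qquad D_P=2^{-n}P\otimes\mathcal N(\tau_P),\qquad \tau_P=\tr_{\rm sys}[(P\otimes I)\psi].
\]
Expanding $\psi$ in its stabilizers shows that $\tau_P=0$ unless $P\otimes g\in\mathcal T$ for some $g$. In that case $g\in S^\perp$ and $\tau_P=\pm gW$. If $\Pi_e$ projects onto syndrome $e$, then
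\[
\mathcal N(W)=2^{-k}\sum_eq_e\Pi_e,\qquad \mathcal N(gW)=2^{-k}\sum_eq_eb_e\,g\Pi_e .
\]
Thus $D_P=T\omega_0$, where $T=\pm\sum_eb_e\,P\otimes g\Pi_e$ is Hermitian and commutes with $\omega_0$. For any measurement $\{M_o\}$, the Cauchy--Schwarz inequality gives
\[
\gamma_P:=\sum_o\frac{(\tr M_oD_P)^2}{\tr M_o\omega_0}\le\sum_o\tr(M_oT\omega_0T)=G(g).
\]
Let $\mathcal C(V)=\{P:P\otimes h\in\mathcal T\text{ for some }h\in V\}$. Theorem~\ref{th:compare} shows that $\gamma_P\le\Pr[P\in\mathcal C(V)]$ for every $P$.

\emph{A hard prior.} Write $c=c(\mathcal Q)$. By the minimax theorem there is a distribution $\mu$ on $\mathcal Q$ that gives mass at most $1/c$ to every commuting set. The Pauli strings on $a$ qubits can be covered by $2^a+1$ commuting groups~\cite{bbrv}, and hence so can $V$. If the strings of $V'$ commute, those of $\mathcal C(V')$ do too, because the strings of $\mathcal T$ commute. For every stabilizer probe and every measurement, it follows that
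\begin{equation}\label{eq:prior}
\E_{P\sim\mu}\,\gamma_P\le\frac{\E\,2^a+1}{c}\le\frac{2B}{c}.
\end{equation}

\emph{Adaptive rounds.} We use the likelihood-ratio argument of ref.~\cite{source}. Relative to the completely depolarizing channel, a transcript of $M$ rounds has likelihood ratio $\prod_i(1+sz_i)$. Here $z_i=\tr(M_oD_P)/\tr(M_o\omega_0)\in[-1,1]$ is evaluated for the probe and outcome of round $i$. For a uniform sign,
\[
\E_s\prod_i(1+sz_i)\ge\prod_i\sqrt{1-z_i^2}\ge1-\sum_iz_i^2 .
\]
The total variation distance between the null transcript and the mixture over $(P,s)$ is therefore at most the null expectation of $\sum_i\E_{P\sim\mu}z_i^2$. By~\eqref{eq:prior}, this is at most $2MB/c$. Detection requires a distance of at least $0.8$, so $M\ge0.4\,c/B$.

\emph{A protocol without memory.} Draw $\lceil3c\rceil$ commuting sets from an optimal distribution in the definition of $c$, and extend each to a maximal commuting group. For each group, prepare a joint eigenstate, apply the channel and measure in the joint eigenbasis. Repeat this $2n+8$ times with the same eigenstate. Report a hidden operator if, for some group, all outcomes lie in one affine hyperplane of $\mathbb F_2^n$.

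A hidden $P\in\mathcal Q$ belongs to one of the groups with probability at least $1-e^{-3}>0.9$. Its measured eigenvalue is then constant, and the protocol reports it. Under the completely depolarizing channel the outcomes are uniform. There are fewer than $2^{n+1}$ affine hyperplanes and $c\le2^n+1$, so a false report has probability at most $3(2^n+1)\,2^{n+1}\,2^{-2n-8}<0.1$. \qed

\subsection*{Orders below two}

We prove Theorem~\ref{th:alpha}. Let each qubit suffer a phase flip with probability $(1-v)/2$ and, independently, a bit flip with probability $p$, where $v,p>0$ are small. This channel is Markovian, and $\kappa_\alpha=\Phi(v)\Psi(p)$ with
\begin{align*}
\Phi(v)&=\tfrac12\bigl[(1+v)^\alpha+(1-v)^\alpha\bigr]=1+\tfrac12\alpha(\alpha-1)v^2+O(v^4),\\
\Psi(p)&=(1-p)^\alpha+p^\alpha=1-\alpha p+p^\alpha+O(p^2).
\end{align*}
For each small $p$, choose $v$ so that $\kappa_\alpha=1$. Then $v^2=O(p)$.

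The stabilizer $XX$ measures the parity of the two phase flips. The syndrome is trivial with probability $(1+v^2)/2$, and the logical phase flip then has bias $2v/(1+v^2)$. For the other syndrome it is unbiased. Independently, a logical bit flip occurs with probability $2p(1-p)$. Hence
\[
K_\alpha=\Bigl[\frac{1+v^2}{2}\,\Phi\Bigl(\frac{2v}{1+v^2}\Bigr)+\frac{1-v^2}{2}\Bigr]\,\Psi\bigl(2p(1-p)\bigr).
\]
The bracket equals $\Phi(v)^2+O(v^4)$, and the last factor equals $\Psi(p)^2+(2^\alpha-2)p^\alpha+O(p^2)$. Therefore
\[
K_\alpha=1+(2^\alpha-2)p^\alpha+O(p^2).
\]
For $1<\alpha<2$ this exceeds one when $p$ is small. Decreasing $v$ slightly gives $\kappa_\alpha<1$, while $K_\alpha>1$ persists by continuity. \qed

\end{document}
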